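# TD Convergence: Which Function Approximators Survive the Deadly Triad

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning can fail when bootstrapping, off-policy sampling and function approximation are combined. We determine exactly which function approximators never fail. Take any closed set of value functions that is invariant under adding constants, and any discount above $1/2$. We prove that TD with exact regression steps converges on every problem if and only if the set is a *Lipschitz class*, meaning that it is defined by constraints $V(s)-V(s')\le\rho(s,s')$. For these classes, convergence extends to control, to general losses, and to any number of projected gradient steps per target update. Every other class cycles on one problem, and has a wrong fixed point on another whose true value function it contains. The threshold $1/2$ is sharp. We also classify approximators without the invariance, regularizers, and the on-policy case. Finally, we show that any regression algorithm that keeps TD stable on all problems needs exponentially many samples to learn linear functions.

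## 1 Introduction

TD learning underlies most value-based reinforcement learning (RL). It repeatedly fits a function approximator to targets computed from the approximator's own predictions. With off-policy data this process can diverge [3, 4], a danger known as the deadly triad [2].

Two classical results describe ways out. On-policy TD converges with linear features [5]. Fitted value iteration converges with approximators that do not expand the maximum norm, such as state aggregation [4, 6]. More recently, Asadi et al. [1] studied a general objective $H$, built from an approximator and a loss. They proved convergence when the curvature of $H$ dominates its sensitivity to the target. They asked which representations lead to convergence, and whether the theory can reach neural networks and other losses.

The known counterexamples use specially built approximators, so they leave open whether a good architecture, loss or regularizer could remove the danger. We answer this question without assuming linearity, convexity or smoothness of the approximator. Below, a class *has a bias* if it is invariant under adding constants, as a network with a free output bias is.

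| Setting | Exact TD converges on all problems if and only if |
|---|---|
| Off-policy, class with a bias (Theorem 1) | the class is defined by $V(s)-V(s')\le\rho(s,s')$ |
| Off-policy, any class, termination allowed (Theorem 5) | the class is defined by inequalities $\pm V(s)\pm V(s')\le c$ |
| Off-policy, penalty that leaves the bias free (Theorem 7) | the penalty is convex and submodular |
| On-policy, class with a bias (Proposition 6) | the class is convex |

Our main contribution is necessity. To build intuition, we return to the example of Tsitsiklis and Van Roy [4], in which regression doubles an error. We then prove that the same doubling occurs in every closed class with a bias that is not a Lipschitz class. The sufficiency results use classical order arguments.

The surviving classes generalize only through pairwise comparisons between states. Theorem 11 shows that a similar limitation holds for arbitrary learners: stability on all problems forces the curse of dimensionality.

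## 2 Problem Setting

Let $\mathcal S$ be a set of $n$ states. A Markov reward process (MRP) consists of a stochastic matrix $P$, rewards $R\in\mathbb R^n$ and a discount $\gamma\in(0,1)$. In a *terminating* MRP, the rows of $P$ may sum to less than one. The Bellman operator is $\mathcal TV=R+\gamma PV$, and its fixed point is the true value function $V^\star$. States are sampled from a distribution $d$ with full support, and $D=\operatorname{diag}(d)$.

A *class* is a nonempty closed set $\mathcal F\subseteq\mathbb R^n$ of value functions. Closedness is exactly what ensures that every regression problem has a solution. The class *has a bias* if $\mathcal F+c\mathbf 1=\mathcal F$ for all real $c$.

A *loss* is a strictly convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$ and an $L$-Lipschitz derivative. Examples are the squared loss $u^2/2$ and the pseudo-Huber, log-cosh and expectile losses.

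We write $\operatorname{sp}(V)=\max_sV(s)-\min_sV(s)$. Inequalities, minima $\wedge$ and maxima $\vee$ between vectors are entrywise. Two vectors are *comparable* if one is at least the other.

## 3 TD Learning as Repeated Regression

Given a frozen target $V$, TD chooses new predictions $W$ by decreasing

$$H(V,W)=\sum_s d(s)\,\mathbb E\,\ell\big(W(s)-Y_V(s)\big).$$

Unless stated otherwise, $Y_V=\mathcal TV$. Our positive results allow *general targets*. These are bounded random variables $Y_V(s)$ that satisfy

$$V\le V'\ \Longrightarrow\ Y_V\le Y_{V'},\qquad Y_{V+c\mathbf 1}=Y_V+\gamma c\mathbf 1. \tag{1}$$

This covers the sampled target $r+\gamma V(s')$. When $\mathcal S$ consists of state-action pairs, it also covers the Q-learning target $r+\gamma\max_{a'}V(x',a')$.

We describe the approximator by a penalty $J$. For a class $\mathcal F$, the penalty is $0$ on $\mathcal F$ and $+\infty$ elsewhere. Let $\operatorname{prox}_J(y)=\arg\min_W\{\frac12\|W-y\|_2^2+J(W)\}$, which for a class is Euclidean projection. As in [1], we consider an exact and an inexact algorithm.

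**Algorithm 1 (exact updates).** Choose $V^{t+1}\in\arg\min_W\{H(V^t,W)+J(W)\}$.

**Algorithm 2 (gradient updates).** Fix $K\ge1$ and $0<\alpha\le1/(L\max_sd(s))$. Starting from $W^0=V^t$, take $K$ steps

$$W^{k+1}\in\operatorname{prox}_{\alpha J}\big(W^k-\alpha\nabla_WH(V^t,W^k)\big),$$

and set $V^{t+1}=W^K$.

Algorithm 1 is fitted value iteration, and does not depend on how the class is parameterized. Algorithm 2 takes its steps in the space of values. Section 5.2 treats gradient steps on network weights.

A *fit* of $y\in\mathbb R^n$ is a minimizer of $\sum_sd(s)\ell(W(s)-y(s))+J(W)$. A *fixed point* is a vector $V$ that minimizes $H(V,\cdot)+J$.

## 4 A Second Look at the Classical Counterexample

Add a bias to the example of [4]. There are three states $0,1,2$, and the class is

$$\mathcal F_0=\{(b,\ b+\theta,\ b+2\theta):b,\theta\in\mathbb R\}.$$

Rewards are zero. State $0$ moves to itself, and the other states move to state $2$. When $d(2)$ is small, regression nearly interpolates the targets of states $0$ and $1$. Hence $\theta^{t+1}\approx2\gamma\theta^t$, which diverges for $\gamma>1/2$.

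The factor of two can be described without features. The vector $y=(0,1,0)$ is not in $\mathcal F_0$, but it can be repaired by changing any one entry:

$$y+2e_0=(2,1,0),\qquad y-e_1=(0,0,0),\qquad y+2e_2=(0,1,2).$$

Two of the repairs have the same sign. Suppose the first of these is the true value function and $y$ is the current target. The target error has span $2$. If state $2$ has little weight, regression returns approximately the other repair, whose error has span $4$.

This argument used only that among three nonzero numbers, two have the same sign. It therefore applies to any class with a constraint that needs three or more states to detect. We next show that this is essentially the only obstruction.

## 5 Convergence of TD with a General Function Class

### 5.1 The Classification

We call $\mathcal F$ a *Lipschitz class* if there are numbers $\rho(s,s')\in\mathbb R\cup\{+\infty\}$ such that

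$$\mathcal F=\{V:\ V(s)-V(s')\le\rho(s,s')\ \text{ for all }s,s'\}.$$

We do not require $\rho$ to be symmetric or nonnegative.

**Theorem 1.** Fix a loss, a discount $\gamma\in(1/2,1)$, and a class $\mathcal F$ with a bias. The following are equivalent.

- **(a)** $\mathcal F$ is a Lipschitz class.
- **(b)** For every MRP with discount $\gamma$ and every $d$, every run of Algorithm 1 converges.
- **(c)** For every MRP with discount $\gamma$ and $V^\star\in\mathcal F$, and every $d$, the only fixed point is $V^\star$.
- **(d)** For every discount, all general targets, every $d$ and every $K$, all runs of Algorithms 1 and 2 converge to one common limit.

The threshold is sharp. With the squared loss and $\gamma\le1/2$, the class $\mathcal F_0$ satisfies (b) and (c), but not (a).

When (a) fails, our counterexamples have strictly positive transition matrices. The counterexample to (b) has a cycle of period two. The wrong fixed point in (c) is a *global* minimizer of its own regression problem. It therefore traps every optimizer that stays at a global minimizer, whatever the parameterization, step size or target-update period.

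The central step is the following geometric fact.

**Proposition 2.** Let $\mathcal F$ be a class with a bias that is not a Lipschitz class, and let $\lambda<2$. There exist $d$, $y$ and $f\in\mathcal F$ such that every fit $V$ of $y$ satisfies

$$\operatorname{sp}(V-f)>\lambda\operatorname{sp}(y-f).$$

By contrast, regression on a Lipschitz class never increases the span of a difference (Lemma 14). Thus the worst-case amplification of a class with a bias is either at most one or at least two.

### 5.2 Consequences for Parametric Models

A class *distinguishes* two states if $V(s)-V(s')$ is not constant over the class.

**Corollary 3.** Let $\mathcal F=v(\Theta)$ be a class with a bias, where $\Theta\subseteq\mathbb R^p$ and $v:\mathbb R^p\to\mathbb R^n$ is locally Lipschitz. Suppose that $\mathcal F$ distinguishes all pairs of states and $p<n$. Then (b) and (c) fail for every loss and every $\gamma>1/2$.

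The bad runs in Theorem 1 start from particular points. For smooth models we can also make the correct solution unstable. An *aggregation space* is the set of functions that are constant on each block of a partition of $\mathcal S$.

**Corollary 4.** Let $v:\mathbb R^p\to\mathbb R^n$ be twice continuously differentiable, with an additive bias parameter. Let $\Phi$ be its Jacobian at some $\theta^\star$, and suppose the column space of $\Phi$ is not an aggregation space. Consider the TD map that takes $K$ gradient steps on the parameters, with the squared loss and a frozen target. For every $\gamma>1/2$ there are a distribution $d$ and an MRP with $V^\star=v(\theta^\star)$ such that the Jacobian of this map at $\theta^\star$ has an eigenvalue greater than one. This holds for all $K\ge1$ and all $0<\alpha\le1/\lambda_{\max}(\Phi^\top D\Phi)$.

For linear features that include a constant, this gives exponential divergence from almost every initialization, unless the features span an aggregation space.

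### 5.3 Classes Without a Bias, and On-Policy Sampling

The bias assumption can be removed if we allow termination and all discounts.

**Theorem 5.** Use the squared loss, and let $\mathcal F$ be any class. The following are equivalent.

- For every terminating MRP and every $d$, all runs of Algorithm 1 converge to one common limit.
- $\mathcal F$ is defined by inequalities of the form $\pm V(s)\pm V(s')\le c$, where $s=s'$ is allowed.

On-policy sampling admits many more classes.

**Proposition 6.** Use the squared loss, fix any $\gamma\in(0,1)$, and let $\mathcal F$ have a bias. Every run of Algorithm 1 converges on every MRP for which $d$ is stationary if and only if $\mathcal F$ is convex.

## 6 Convergence of TD with a Regularized Objective

A model $v(\theta)$ with a regularizer $\Omega(\theta)$, such as weight decay, induces the penalty $J(V)=\inf\{\Omega(\theta):v(\theta)=V\}$. In this section, $J:\mathbb R^n\to[0,\infty]$ is lower semicontinuous, is finite somewhere, and satisfies $J(V+c\mathbf 1)=J(V)$. It is *submodular* if

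$$J(V\wedge W)+J(V\vee W)\le J(V)+J(W).$$

**Theorem 7.** Use the squared loss. Every run of Algorithm 1 with penalty $\beta J$ converges, for every $\beta>0$, every MRP and every $d$, if and only if $J$ is convex and submodular.

In Sections 6.1 and 6.2, $J$ is convex and submodular and the targets are general. This includes Lipschitz classes, which are convex and closed under $\wedge$ and $\vee$.

### 6.1 Exact Updates (Algorithm 1)

**Proposition 8.** For every loss and every $d$ there is a unique fixed point $\bar V$, and Algorithm 1 satisfies

$$\|V^{t+1}-\bar V\|_\infty\le\gamma\|V^t-\bar V\|_\infty.$$

For a Lipschitz class and the squared loss, let $V^\star$ be the fixed point of $V\mapsto\mathbb EY_V$. Then

$$\|\bar V-V^\star\|_\infty\le\frac{2}{1-\gamma}\min_{f\in\mathcal F}\|f-V^\star\|_\infty.$$

Neither bound depends on $d$. With general linear features, the off-policy fixed point can be arbitrarily poor [7].

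### 6.2 Gradient Updates (Algorithm 2)

**Proposition 9.** For every loss, $d$ and $K$, Algorithm 2 converges to $\bar V$. For the squared loss, with $d_{\min}=\min_sd(s)$,

$$\|V^{t+1}-\bar V\|_\infty\le\big[\gamma+(1-\gamma)(1-\alpha d_{\min})^K\big]\|V^t-\bar V\|_\infty.$$

The force condition of [1] is not needed here. For example, if $d$ is uniform and all states move to a single state, the ratio of target sensitivity to curvature is $\gamma\|DP\|_2/d_{\min}=\gamma\sqrt n$.

Convergence also holds with one sample per update. At each step, draw $s_t\sim d$ and its target with fresh randomness, and set

$$V^{t+1}=\operatorname{prox}_{\alpha_tJ}\Big(V^t-\alpha_t\big(V^t(s_t)-Y_{V^t}(s_t)\big)e_{s_t}\Big). \tag{2}$$

**Proposition 10.** If $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then (2) converges to $\bar V$ almost surely. For suitable $\alpha_t=\Theta(1/t)$, we have $\mathbb E\|V^t-\bar V\|_\infty^2=O(1/t)$.

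### 6.3 Examples

Lipschitz classes include aggregation spaces, Lipschitz balls of any metric, functions that are monotone in a partial order, and functions with span at most a given constant. If the states are points $x_s$ of a normed space, the network

$$v(s)=\min_{j\le n}\big(b_j+\Lambda\|x_s-c_j\|\big)$$

represents exactly the $\Lambda$-Lipschitz functions. To represent a given $V$, take $c_j=x_j$ and $b_j=V(j)$.

The same formula extends $V$ to states outside the sample. This extension is monotone and commutes with constants, so (1) still holds. Convergence therefore does not require next states to be covered by $d$.

Admissible penalties include sums of nonnegative convex functions of the differences $V(s)-V(s')$, such as graph total variation. A quadratic penalty $V^\top MV$, with $M$ symmetric and $M\mathbf 1=0$, is admissible exactly when $M$ is a weighted graph Laplacian. This decides the case of kernel ridge regression with an intercept.

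## 7 Convergence of TD with an Arbitrary Learner

One might try to avoid these restrictions with a learner that minimizes no explicit objective, such as an early-stopped network or a boosted ensemble.

Let the state space be the unit sphere of $\mathbb R^m$, and fix distinct sample states $x_1,\dots,x_N$. A *learner* is any measurable rule $\mathcal A$ that maps labels $y\in\mathbb R^N$ to a function $\mathcal A_y$ on the sphere. For a randomized learner, we fix its seed. TD sets $V^{t+1}=\mathcal A_y$ with $y_i=(\mathcal TV^t)(x_i)$.

Call $\mathcal A$ *$\varepsilon$-stable* if, on every terminating MRP with discount $\gamma$, any two runs satisfy $\limsup_t|V^t(x)-\tilde V^t(x)|\le\varepsilon$ at every $x$.

**Theorem 11.** Let $\mathcal A$ be $\varepsilon$-stable. Draw $w\sim\mathcal N(0,I_m)$ and, independently, $x$ uniformly from the sphere. Give the learner the noiseless labels $y(w)_i=w^\top x_i$. Then

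$$\mathbb E\,\big|\mathcal A_{y(w)}(x)-w^\top x\big|\ \ge\ \sqrt{\frac2\pi}\left(1-\frac2\gamma\sqrt{\frac{2\ln(2N)}m}\right)-\varepsilon.$$

Predicting zero gives error $\sqrt{2/\pi}$. For $\varepsilon\le0.1$, halving this error requires $\ln(2N)=\Omega(\gamma^2m)$. Least squares has zero error with $m$ linearly independent samples.

## 8 Related Work

The closest work is Gordon's [6]. He proved convergence for maximum-norm nonexpansions and traced failure to approximators that exaggerate differences between targets. Lemmas 12 and 13 develop that observation. To our knowledge, the classification of classes, the gap in Proposition 2 and the threshold $1/2$ for arbitrary classes are new. Other work designs stable approximators [8, 9], projects Q-learning onto order constraints [10], or uses Lipschitz functions for off-policy bounds [11].

For linear TD on a *given* problem, exact spectral conditions are known [12, 13]. Nonlinear guarantees rely on conditions such as dominance of the regression step [1, 14–16], normalization with regularization [17], reversibility [18], or nearly linear training [19]. Brandfonbrener and Bruna [20] start from a chain and construct a bad approximator. We start from an arbitrary approximator and construct a bad chain.

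Our positive results combine Topkis's comparison argument [21] with Blackwell's contraction argument [22]. Lipschitz classes are known as L-convex polyhedra [23]. The link between submodularity and order preservation belongs to the theory of nonlinear Dirichlet forms [24]; Theorem 7 adds that TD convergence forces order preservation. The use of three single-entry repairs resembles the Baker–Pixley theorem [25], and the polyhedra of Theorem 5 also arise in metric geometry [26]. Proposition 10 uses smoothing by $p$-norms, in the spirit of [27]. Theorem 11 draws on the fact that high-dimensional prediction is extrapolation [28]. It differs from lower bounds for offline RL [29] because its learning task is easy, and only stability makes it hard.

## 9 Open Questions

1. Our counterexamples may use very uneven distributions. Which classes converge when the ratio between $d$ and the stationary distribution is bounded? Proposition 6 and Theorem 1 give the two endpoints.
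2. Which parameterizations of a Lipschitz class preserve convergence under gradient steps on the weights? Baird's example [3] shows that some do not.
3. Must a class far from every Lipschitz class have a cycle of proportionally large amplitude, with a constant independent of $n$?

## 10 Conclusion

Among function classes with a bias, exactly the Lipschitz classes survive the deadly triad on every problem. All others contain the error doubling of the classical counterexample, for every loss considered here. These are worst-case results, and they do not say that TD usually fails. They show that an explanation of its success with compact networks must use properties of the environment, the data or the initialization.

## Appendix

Whenever $V,V'$ are fits of $y,y'$, we write $\Delta=V-V'$ and $\delta=y-y'$.

### A.1 Building an MRP from an Amplified Error

**Lemma 12.** Let $J$ be invariant under adding constants. Let $V,V'$ be fits of $y,y'$ with $\operatorname{sp}(\delta)<\gamma\operatorname{sp}(\Delta)$. For either goal below, we can add a common constant to $V$ and $y$ and find an MRP with discount $\gamma$ that achieves it:

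$$(+)\quad\mathcal TV=y,\ \ \mathcal TV'=y';\qquad\qquad(-)\quad\mathcal TV=y',\ \ \mathcal TV'=y.$$

Its transition matrix is strictly positive and has rank at most two. Goal $(+)$ gives two distinct fixed points, and goal $(-)$ gives a cycle of period two.

*Proof.* Choose strictly positive distributions $p_-,p_+$ with $\gamma(p_+-p_-)^\top\Delta>\operatorname{sp}(\delta)$. Let $\sigma=\pm1$ denote the goal. Since $\sigma\ne\gamma$, there is a constant $c$ such that

$$\sigma\delta(s)+(\sigma-\gamma)c\in[\gamma p_-^\top\Delta,\ \gamma p_+^\top\Delta]\quad\text{for all }s.$$

Take row $s$ of $P$ to be the mixture of $p_-$ and $p_+$ for which $\gamma(P\Delta)(s)$ equals this number. Then $\gamma P(\Delta+c\mathbf 1)=\sigma(\delta+c\mathbf 1)$.

Add $c\mathbf 1$ to $V$ and $y$. By invariance, $V$ remains a fit of $y$, and now $\gamma P\Delta=\sigma\delta$. Set $R=y'-\gamma PV'$ for $(+)$, and $R=y-\gamma PV'$ for $(-)$. Finally, $V\ne V'$ because $\operatorname{sp}(\Delta)>0$. ∎

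**Lemma 13.** Let $V,V'$ be fits, or outputs of a learner, for comparable labels $y,y'$. Suppose $\Delta(s_0)\ne0$ and $\|\delta\|_\infty\le\gamma|\Delta(s_0)|$. Then on some terminating MRP with discount $\gamma$, there are two runs whose values at $s_0$ differ by $|\Delta(s_0)|$ at all times.

*Proof.* Let each sampled state $s$ move to $s_0$ with probability $|\delta(s)|/(\gamma|\Delta(s_0)|)$, and terminate otherwise. Since $\delta$ has one sign, $\gamma P\Delta=\sigma\delta$ on the sampled states for some $\sigma=\pm1$. Define $R$ there as in Lemma 12. An iteration then fixes both $V$ and $V'$, or exchanges them. ∎

### A.2 Proofs of Propositions 8–10

Here $J$ is convex and submodular.

**Lemma 14.** Let $h_s,\tilde h_s$ be strictly convex, coercive functions on $\mathbb R$, with $h_s-\tilde h_s$ nondecreasing. Let $W$ and $\tilde W$ minimize $G(U)=\sum_sh_s(U(s))+J(U)$ and $\tilde G(U)=\sum_s\tilde h_s(U(s))+J(U)$, respectively. Then $W\le\tilde W$.

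Consequently, fitting and $\operatorname{prox}_{\alpha J}$ are monotone, commute with constants, and are nonexpansive in $\|\cdot\|_\infty$ and in span.

*Proof.* The minimizers exist by coercivity and lower semicontinuity, and are unique by strict convexity. Wherever $W(s)>\tilde W(s)$, we have

$$h_s(\tilde W(s))+\tilde h_s(W(s))\le h_s(W(s))+\tilde h_s(\tilde W(s)).$$

With submodularity, this gives $G(W\wedge\tilde W)+\tilde G(W\vee\tilde W)\le G(W)+\tilde G(\tilde W)$. Hence $W\wedge\tilde W$ minimizes $G$, so it equals $W$.

For $a\le a'$, the function $\ell(\cdot-a)-\ell(\cdot-a')$ is nondecreasing. Fitting is therefore monotone. It commutes with constants by the invariance of $J$. Applying both facts to $y'+(\min\delta)\mathbf 1\le y\le y'+(\max\delta)\mathbf 1$ gives $\min\delta\le\Delta(s)\le\max\delta$. The same argument applies to the proximal map. ∎

**Proof of Proposition 8.** Let $\mathcal B(V)$ be the minimizer of $H(V,\cdot)+J$. By (1) and Lemma 14, $\mathcal B$ is monotone, and $\mathcal B(V+c\mathbf 1)=\mathcal B(V)+\gamma c\mathbf 1$. With $c=\|V-V'\|_\infty$, we get $\mathcal B(V)\le\mathcal B(V')+\gamma c\mathbf 1$, and likewise with $V,V'$ exchanged. Thus $\mathcal B$ is a $\gamma$-contraction.

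For the error bound, $\mathcal B(V^\star)$ is the fit of $V^\star$, and each $f\in\mathcal F$ is its own fit. Lemma 14 gives $\|\mathcal B(V^\star)-V^\star\|_\infty\le2\|f-V^\star\|_\infty$. Therefore

$$\|\bar V-V^\star\|_\infty\le\gamma\|\bar V-V^\star\|_\infty+2\|f-V^\star\|_\infty.\qquad∎$$

**Proof of Proposition 9.** Put $\bar g=\nabla_WH(\bar V,\bar V)$ and $X_s=\bar V(s)-Y_{\bar V}(s)$. Convexity gives $\bar V=\operatorname{prox}_{\alpha J}(\bar V-\alpha\bar g)$ for every $\alpha>0$. For $u\ge0$, define

$$\omega(u)=\min_{s,\pm}\ d(s)\,\big|\mathbb E\ell'(X_s\pm u)-\mathbb E\ell'(X_s)\big|.$$

This function is nondecreasing, and it is positive for $u>0$.

Let $c=\|V^t-\bar V\|_\infty$, and suppose $\|W^k-\bar V\|_\infty\le b$ with $b\ge\gamma c$. By the step-size bound, the map $(V,W)\mapsto W-\alpha\nabla_WH(V,W)$ is nondecreasing in both arguments. Compare its value at $(V^t,W^k)$ with its values at $(\bar V\pm c\mathbf 1,\bar V\pm b\mathbf 1)$. By (1), it lies within $b-\alpha\omega(b-\gamma c)$ of $\bar V-\alpha\bar g$ in the maximum norm. Lemma 14 then gives

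$$\|W^{k+1}-\bar V\|_\infty\le b-\alpha\omega(b-\gamma c). \tag{3}$$

Using $b=c$ at every inner step yields $\|V^{t+1}-\bar V\|_\infty\le c-\alpha\omega((1-\gamma)c)$. The errors decrease and cannot have a positive limit.

For the squared loss, $\omega(u)=d_{\min}u$. Starting from $b=c$, each use of (3) multiplies $b-\gamma c$ by $1-\alpha d_{\min}$. This gives the stated rate. ∎

**Proof of Proposition 10.** The proximal map is Lipschitz, is monotone, and commutes with constants. It also preserves the sum of the entries, by optimality in the direction $\mathbf 1$. Its Jacobian is therefore doubly stochastic almost everywhere, so the map is nonexpansive in every $p$-norm.

Let $\kappa=(1-\gamma)d_{\min}$ and $p=2+2\ln(n)/\kappa$. Write $E_t=V^t-\bar V$ and $\Psi_t=\|E_t\|_p^2$, and let $g_t$ be the sampled gradient in (2). Then

$$\Psi_{t+1}\le\|E_t-\alpha_t(g_t-\bar g)\|_p^2.$$

Given the past, the mean of $g_t-\bar g$ is $E_t-u_t$, where $u_t=(I-D)E_t+D\,\mathbb E(Y_{V^t}-Y_{\bar V})$. By (1), $\|u_t\|_\infty\le(1-\kappa)\|E_t\|_\infty$. Hence

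$$\|u_t\|_p\le n^{1/p}(1-\kappa)\|E_t\|_p\le(1-\kappa/2)\|E_t\|_p.$$

If $B$ bounds every $|X_s|$, then $\|g_t-\bar g\|_p\le2B+2\|E_t\|_p$.

For $p\ge2$, the function $\psi=\|\cdot\|_p^2$ satisfies $\psi(x+h)\le\psi(x)+\nabla\psi(x)^\top h+(p-1)\|h\|_p^2$ [30, Ch. 5]. Hölder's inequality gives $\nabla\psi(E_t)^\top(u_t-E_t)\le-\kappa\Psi_t$. Therefore

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le(1+8p\alpha_t^2)\Psi_t+8pB^2\alpha_t^2-\kappa\alpha_t\Psi_t.$$

The Robbins–Siegmund theorem [31] states that, under such a recursion with $\sum\alpha_t^2<\infty$, almost surely $\Psi_t$ converges and $\sum\alpha_t\Psi_t<\infty$. Thus $\Psi_t\to0$.

For the rate, take $t_0=64p/\kappa^2$ and $\alpha_t=4/(\kappa(t+t_0))$. Then

$$\mathbb E\Psi_{t+1}\le\Big(1-\frac2{t+t_0}\Big)\mathbb E\Psi_t+\frac{2t_0B^2}{(t+t_0)^2}.$$

Induction gives $\mathbb E\Psi_t\le t_0\max(\Psi_0,2B^2)/(t+t_0)$. ∎

### A.3 Proofs of Proposition 2 and Theorem 1

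**Proof of Proposition 2.** Fix $\lambda<2$. Call a class with a bias *tame* if, for all positive weights $d$, all $y$ and all $f\in\mathcal F$, some fit $V$ of $y$ satisfies

$$\operatorname{sp}(V-f)\le\lambda\operatorname{sp}(y-f). \tag{4}$$

The normalization of the weights is irrelevant. We show by induction on $n$ that every tame class is a Lipschitz class. Note that $\ell$ is coercive and strictly increases as its argument moves away from zero.

*Step 1: restrictions are closed and tame.* Let $I\subset\mathcal S$ be nonempty, and let $\mathcal F_I$ consist of the restrictions of elements of $\mathcal F$ to $I$. Fix weights $d$ on $I$, a target $y\in\mathbb R^I$, and $f\in\mathcal F$. Extend $y$ to $\mathcal S$ without enlarging the range of $y-f$. Give weight $\epsilon$ to each state outside $I$, and let $V_\epsilon$ be a fit satisfying (4). For every $g\in\mathcal F$,

$$\sum_{s\in I}d(s)\ell(V_\epsilon(s)-y(s))\le\sum_{s\in I}d(s)\ell(g(s)-y(s))+\epsilon\sum_{s\notin I}\ell(g(s)-y(s)).$$

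As $\epsilon\to0$, this bounds $V_\epsilon$ on $I$, and (4) then bounds it everywhere. A limit point $V$ lies in $\mathcal F$ and satisfies (4). Its restriction minimizes the loss over $\mathcal F_I$.

If $y$ lies in the closure of $\mathcal F_I$, the minimum is zero, so $y\in\mathcal F_I$. Thus $\mathcal F_I$ is closed. Restricting (4) to $I$ shows that it is tame.

*Step 2: at most two states.* For $n=1$, the class is $\mathbb R$. For $n=2$, it has the form $\{V:V(1)-V(2)\in C\}$ with $C$ closed. Suppose $a<b$ lie in $C$ and $(a,b)$ misses $C$.

Use equal weights and a target with difference $u$. The smallest cost of a vector with difference $u+t$ is proportional to $\min_c\{\ell(t+c)+\ell(c)\}$. This function of $t$ is even and convex, and it vanishes only at zero. It is therefore strictly increasing in $|t|$.

For $u$ slightly above $(a+b)/2$, every fit has difference $b$. Taking $f$ with difference $a$ in (4) gives $b-a\le\lambda(u-a)$. This is false when $u$ is close enough to the midpoint. So $C$ is an interval, and $\mathcal F$ is a Lipschitz class.

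*Step 3: at least three states.* Put $\rho(s,s')=\sup_{f\in\mathcal F}(f(s)-f(s'))$. Suppose $y$ satisfies all the resulting constraints but $y\notin\mathcal F$.

By Step 1 and induction, each $\mathcal F_{\mathcal S\setminus\{s\}}$ is a Lipschitz class. Its tightest constraints are given by $\rho$, so it contains the restriction of $y$. Hence

$$C_s=\{t:y+te_s\in\mathcal F\}$$

is nonempty and closed, and it does not contain zero. Let $t_s$ minimize $\ell$ over $C_s$. Since $n\ge3$, there are distinct states $s,a$ such that $t_s$ and $t_a$ have the same sign and $|t_s|\ge|t_a|$.

Fix $\eta\in(0,1)$. Use $f=y+t_ae_a$, the target $y+\eta t_se_s$, weight $\epsilon$ at $s$, and weight one elsewhere. The candidate $y+t_se_s$ has cost $\epsilon\,\ell((1-\eta)t_s)$. As $\epsilon\to0$, the fits therefore stay bounded, and each limit point has the form $y+te_s$ with

$$t\in C_s,\qquad\ell(t-\eta t_s)\le\ell((1-\eta)t_s).$$

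If $t$ and $t_s$ had opposite signs, we would have $\ell(t-\eta t_s)>\ell(t)\ge\ell(t_s)>\ell((1-\eta)t_s)$. So they have the same sign. Minimality gives $|t|\ge|t_s|$, and the displayed inequality then forces $t=t_s$.

Passing to the limit in (4), we obtain

$$|t_s|+|t_a|=\operatorname{sp}(t_se_s-t_ae_a)\le\lambda\big(\eta|t_s|+|t_a|\big).$$

Letting $\eta\to0$ gives $2|t_a|\le\lambda|t_a|$, a contradiction. So $\mathcal F$ is the Lipschitz class defined by $\rho$. ∎

**Proof of Theorem 1.** Propositions 8 and 9 give (a)$\Rightarrow$(d), and (d)$\Rightarrow$(b) is immediate. If $V^\star\in\mathcal F$, then $V^\star$ is a fixed point, so Proposition 8 also gives (a)$\Rightarrow$(c).

Suppose (a) fails. Apply Proposition 2 with $\lambda=1/\gamma$, and then Lemma 12 with $y'=V'=f$. Goal $(-)$ gives a cycle, so (b) fails. Goal $(+)$ gives an MRP with $V^\star=f$ and a second fixed point, so (c) fails.

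For sharpness, $\mathcal F_0$ is a proper subspace on which every pairwise difference is unbounded in both directions. It is therefore not a Lipschitz class. The least-squares slope of $y$ is a convex combination, with positive coefficients depending only on $d$, of

$$y(1)-y(0),\qquad y(2)-y(1),\qquad\tfrac12\big(y(2)-y(0)\big).$$

So the projection $\Pi$ satisfies $\operatorname{sp}(\Pi y)\le\lambda_d\operatorname{sp}(y)$ for some $\lambda_d<2$. On $\mathcal F_0$, the map $\gamma\Pi P$ has eigenvalue $\gamma$ on the constants. Its other eigenvalue has modulus at most $\gamma\lambda_d$, which is below one when $\gamma\le1/2$. This gives (b) and (c). ∎

### A.4 Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** Suppose $\mathcal F$ is a Lipschitz class. Since it distinguishes all pairs, each constraint with $s\ne s'$ is strict at some point of $\mathcal F$. The average of these points is an interior point. But a locally Lipschitz image of $\mathbb R^p$ has measure zero in $\mathbb R^n$ when $p<n$. So (a) fails, and Theorem 1 applies. ∎

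**Proof of Corollary 4.** The column space $U$ contains $\mathbf 1$. For a subspace, the tightest $\rho$ is symmetric and takes only the values $0$ and $\infty$. So a subspace is a Lipschitz class only if it is an aggregation space.

Fix $\gamma'\in(1/2,\gamma)$ and apply the proof of Theorem 1 to $U$ with discount $\gamma'$. We obtain $d$, a matrix $P$ of rank at most two, and two fixed points. Their difference satisfies $\gamma'\Pi P\Delta=\Delta$, where $\Pi$ is the $d$-weighted projection onto $U$. On $U$, the map $\gamma\Pi P$ therefore has eigenvalues $\gamma/\gamma'>1$ and $\gamma<1$, and any others are zero. Thus $\det(I-\gamma\Pi P)|_U<0$.

Set $R=(I-\gamma P)v(\theta^\star)$, $M_w=\Phi^\top D\Phi$ and $M_\theta=\gamma\Phi^\top DP\Phi$. The TD errors vanish at $\theta^\star$, so the Jacobian of the TD map there is

$$I-G(M_w-M_\theta),\qquad G=\alpha\sum_{k<K}(I-\alpha M_w)^k\succ0.$$

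Restrict to the row space of $\Phi$, which is invariant. There $M_w\succ0$, and $M_w^{-1}M_\theta$ is similar to $\gamma\Pi P|_U$. Hence $G(M_w-M_\theta)$ has negative determinant on this space, and so has a negative real eigenvalue. ∎

### A.5 Proof of Theorem 5

*Sufficiency.* Represent $V$ on $\mathcal S\times\{\pm1\}$ by $U(s,\sigma)=\sigma V(s)$, giving the two copies of a state equal weight. Replace each constraint $\sigma V(s)-\sigma'V(s')\le c$ by

$$U(s,\sigma)-U(s',\sigma')\le c,\qquad U(s',-\sigma')-U(s,-\sigma)\le c.$$

This defines a Lipschitz class. It is invariant under the isometry $U(s,\sigma)\mapsto-U(s,-\sigma)$, and its invariant elements represent $\mathcal F$. By uniqueness, the fit of an invariant target is invariant. So fitting on $\mathcal F$ is nonexpansive in $\|\cdot\|_\infty$ by Lemma 14, and Algorithm 1 is a contraction.

*Necessity.* Lemma 13, with $\gamma$ close to one, gives

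$$\|V-V'\|_\infty\le\|y-y'\|_\infty\quad\text{for fits of comparable targets.} \tag{5}$$

Taking $y=y'$ shows that fits are unique. The Bunt–Motzkin theorem states that a closed subset of Euclidean space is convex if every point has a unique nearest point in it [32, Ch. 12]. So $\mathcal F$ is convex.

For $f\in\mathcal F$, applying (5) through the intermediate target $y\vee f$ gives $\|V-f\|_\infty\le2\|y-f\|_\infty$. Now repeat Step 1 of Proposition 2, extending targets by $f$ and using this bound for compactness. Each $\mathcal F_I$ is closed and convex, and its fits satisfy

$$\|V-f\|_\infty\le\|y-f\|_\infty\quad\text{whenever }f\in\mathcal F_I\text{ is comparable with }y. \tag{6}$$

We show by induction on $|I|$ that $\mathcal F_I$ has the required form. For $|I|=1$, it is an interval.

For $|I|=2$, take $y\notin\mathcal F_I$ and its Euclidean projection $V$. With $a=y-V$, we have $a^\top(f-V)\le0$ on $\mathcal F_I$. If $a$ has a zero entry, this is an inequality of the allowed form that excludes $y$. Otherwise, reflect coordinates so that $a>0$. We will use (6) only when $y-f$ has one nonzero entry, so reflection is harmless.

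Let $f\in\mathcal F_I$ have $f_1>V_1$, so that $f_2<V_2$. The point of $\mathcal F_I$ with second entry $V_2$ that is nearest to $(f_1,V_2)$ is $V$. Hence the fit of $(f_1,V_2)$ tends to $V$ as the first weight tends to zero. By (6), $f_1-V_1\le V_2-f_2$. The case $f_2>V_2$ is symmetric, and the remaining case is $f\le V$. Thus $f_1+f_2\le V_1+V_2$ throughout $\mathcal F_I$, and this inequality excludes $y$.

For $|I|\ge3$, suppose $y\notin\mathcal F_I$ satisfies every valid inequality of the allowed form. By induction, each $C_s=\{t:y+te_s\in\mathcal F_I\}$ is a nonempty closed interval that misses zero. Let $t_s$ be its point nearest zero. The fit of $y$ tends to $y+t_se_s$ as the weight of $s$ tends to zero.

Using $f=y+t_ae_a$ in (6) gives $|t_s|\le|t_a|$ for all $s\ne a$. So all the $|t_s|$ equal some $\tau>0$. Choose $a\ne b$ with $t_a=t_b$, and a third state $s$. The point $f=y+(t_ae_a+t_be_b)/2$ lies in $\mathcal F_I$ and is comparable with $y$. Now (6) gives $\tau\le\tau/2$, a contradiction. ∎

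### A.6 Proof of Proposition 6

If $\mathcal F$ is convex, fitting is nonexpansive in the $d$-weighted Euclidean norm. When $d$ is stationary, Jensen's inequality makes $\mathcal T$ a $\gamma$-contraction in that norm, as in [5]. So Algorithm 1 converges.

If $\mathcal F$ is not convex, let $d$ be uniform. By the Bunt–Motzkin theorem, some $y_0$ has two fits $V\ne V'$. The bias forces both to have the same mean as $y_0$, so $\mathbf 1^\top\Delta=0$. Put $\eta=1/n$ and

$$y=y_0+\gamma\eta(V-y_0),\qquad y'=y_0+\gamma\eta(V'-y_0),\qquad P=\frac{1+\eta}n\mathbf 1\mathbf 1^\top-\eta I.$$

Moving a point toward one of its nearest points makes that nearest point unique. So $V$ and $V'$ are the unique fits of $y$ and $y'$. The matrix $P$ is positive and doubly stochastic, and $\gamma P\Delta=-\delta$. With $R=y-\gamma PV'$, Algorithm 1 alternates between $V$ and $V'$. ∎

### A.7 Proof of Theorem 7

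Sufficiency is Proposition 8. For necessity, absorb $\beta$ into the weights, so that $d$ is any positive vector. Since there are no cycles, Lemma 12 with $\gamma$ close to one gives

$$\operatorname{sp}(\Delta)\le\operatorname{sp}(\delta)\quad\text{for all weights and all pairs of fits.} \tag{7}$$

We claim that $\max\Delta\le\max\delta$. Suppose not. Optimality in the direction $\mathbf 1$ gives $d^\top\Delta=d^\top\delta$, so $\Delta$ is not constant.

For $\tau\in(0,1]^n$, add $\frac12\sum_sd(s)(1/\tau_s-1)(W(s)-V(s))^2$ to the objective that $V$ minimizes. Completing the square shows that $V$ is a fit of $V+\tau\circ(y-V)$ under the weights $d(s)/\tau_s$. Here $\circ$ is the entrywise product. The same holds for $V'$, and the two new targets differ by

$$\delta_\tau=\Delta+\tau\circ(\delta-\Delta).$$

Take $\tau_s=\eta$ where $\Delta$ is maximal, and $\tau_s=\eta^2$ elsewhere. At the maximal entries, $\delta(s)<\Delta(s)$. For small $\eta$, we therefore have $\max\delta_\tau\le\max\Delta-c\eta$ with $c>0$, and $\min\delta_\tau\ge\min\Delta-O(\eta^2)$. This contradicts (7) and proves the claim.

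By the claim, $\operatorname{prox}_{\beta J}$ is single-valued, Lipschitz and monotone, and it commutes with constants. Define

$$J_\beta(y)=\min_W\Big\{J(W)+\frac1{2\beta}\|W-y\|_2^2\Big\}.$$

The function $\frac12\|y\|_2^2-\beta J_\beta(y)$ is a supremum of affine functions, and $\operatorname{prox}_{\beta J}(y)$ is a continuous selection of its subgradients. It is therefore differentiable, with this gradient.

Almost everywhere, then, $\nabla^2J_\beta=(I-Q)/\beta$, where $Q$ is symmetric, nonnegative and has unit row sums. This Hessian is positive semidefinite and has nonpositive off-diagonal entries. Since $\nabla J_\beta$ is Lipschitz, mollification shows that $J_\beta$ is convex and submodular. Finally, $J_\beta\uparrow J$ as $\beta\downarrow0$, because $J$ is nonnegative and lower semicontinuous. Both properties pass to the limit. ∎

### A.8 Proof of Theorem 11

For comparable labels, Lemma 13 and $\varepsilon$-stability give $|\mathcal A_y(x)-\mathcal A_{y'}(x)|\le\varepsilon+\|y-y'\|_\infty/\gamma$ at every $x$. Passing through $y\vee y'$, we obtain for arbitrary labels

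$$|\mathcal A_y(x)-\mathcal A_{y'}(x)|\le2\varepsilon+\frac2\gamma\|y-y'\|_\infty. \tag{8}$$

Put $z=w^\top x$, $w'=w-2zx$ and $\mu(x)=\max_i|x_i^\top x|$. Then $(w',x)$ has the same law as $(w,x)$. Also $w'^\top x=-z$ and $\|y(w)-y(w')\|_\infty=2|z|\mu(x)$. By (8) and the triangle inequality,

$$|\mathcal A_{y(w)}(x)-z|+|\mathcal A_{y(w')}(x)+z|\ \ge\ 2|z|-2\varepsilon-\frac4\gamma|z|\mu(x).$$

The two terms on the left have the same expectation. The variable $z$ is standard normal and independent of $x$, so $\mathbb E|z|=\sqrt{2/\pi}$.

For a unit vector $u$, the uniform law on the sphere satisfies $\mathbb Ee^{tu^\top x}\le e^{t^2/(2m)}$. Jensen's inequality gives $\mathbb E\mu(x)\le\ln(2N)/t+t/(2m)$ for all $t>0$. Optimizing over $t$ yields $\mathbb E\mu(x)\le\sqrt{2\ln(2N)/m}$. Taking expectations in the last display and dividing by two proves the theorem. ∎
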